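\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amssymb}

\newtheorem*{thm*}{Theorem}
\newtheorem*{cor*}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\m}{\mathfrak m}
\newcommand{\w}{\mathfrak w}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\ind}{ind}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title[Square discriminants are rare]{Non-zero square discriminants are almost exponentially rare}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We show that a random polynomial of large degree, with coefficients drawn
from a fixed set such as $\{0,1\}$, $\{-1,1\}$ or $\{1,\dotsc,210\}$, has a
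non-zero square discriminant with a probability that is exponentially
small, up to a power of a logarithm in the exponent. Here is the precise
statement.

\begin{thm*}
Let $\mu$ be a finitely supported probability measure on $\Z$. Assume that
its support either is not contained in a single residue class modulo any
prime, or is equal to $\{-1,1\}$. Let
\[
f=x^n+\xi_{n-1}x^{n-1}+\dotsb+\xi_0,
\]
where the $\xi_j$ are independent with law $\mu$. Then for $n\ge n_0(\mu)$
each of the events
\begin{enumerate}
\item[(a)] the discriminant of $f$ is a non-zero square,
\item[(b)] $f$ is irreducible and its Galois group is not $S_n$,
\end{enumerate}
has probability at most $\exp\big(-n/(\log n)^{40}\big)$.
\end{thm*}

The problem comes from Bary-Soroker and Kozma \cite[\S4]{BK}. They
conjectured that the alternating group can be ruled out, and reported
simulations suggesting that square discriminants are exponentially rare. As
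a model problem they proved in \cite{BKs} that the determinant of a matrix
with independent $0,\pm1$ entries is a square with probability tending to
$0$. For the discriminant itself, Blachar, Breuillard and Kozma \cite{BBK}
recently obtained the bound $O(1/\log n)$, for measures with
$-\log\sum_a\mu(a)^2>12$. Transitive groups other than $A_n$ and $S_n$ were
excluded with probability $1-n^{-c}$ in \cite{BKK}, for instance for uniform
measures on at least $35$ consecutive integers, and with high probability
for general $\mu$ in \cite{BV}, under the generalised Riemann hypothesis.

Our bound is unconditional. It misses the predicted exponential rate by the
logarithms, which we do not know how to remove, and the exponent $40$ is not
optimised. In general nothing better than exponential can hold in (a), since
$x^n+1$ has a square discriminant when $4\mid n$. The word ``non-zero'' is
needed, as a double root can have probability of order $n^{-2}$ \cite{PSZ}.
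Reducibility is also much more likely than (b). Indeed, under the first
assumption on $\mu$ the local central limit theorem gives
$\PP(f(-1)=0\mid\xi_0\ne0)\ge c/\sqrt n$, so we get the following.

\begin{cor*}
If the support of $\mu$ is finite and is not contained in a residue class
modulo any prime, then, conditionally on $\xi_0\ne0$,
\[
\PP(\Gal f\ne S_n)=\Big(1+O\big(e^{-n/(\log n)^{41}}\big)\Big)\,
\PP(f\text{ is reducible}).
\]
\end{cor*}

This is the large degree analogue of the strong form of van der Waerden's
conjecture; see \cite{Bh} for fixed degree. We prove nothing new about
reducibility itself. For $0,1$ coefficients the right-hand side was recently
estimated by Kogler \cite{Kog}, and his estimates now apply to the Galois
group.

The method of \cite{BBK} is to find one prime dividing the discriminant
exactly once. We control all primes together. Either of the events (a) and
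(b) forces $f$ to have two double roots, or a triple root, modulo many primes
or modulo a huge one. This starting point is as in Kondo \cite{Kon} and
Bhargava \cite{Bh}. The usual tool for such a codimension two condition is
Ekedahl's sieve \cite{E}, but it needs a long range for each coefficient. We
replace it by polynomial interpolation, inspired by the tangency bounds of
Ellenberg, Solymosi and Zahl \cite{ESZ}: if part of $f$ is resampled $N$
times, then only about $N^{7/8}$ primes are relevant to any of the samples.
Short lists of this kind are used for matrices in \cite{NW}. The gains from
different primes are combined by a density increment on product sets, a
device familiar from communication complexity (see e.g.\ \cite{GPW}). From
\cite{BKs} we take the ideas of freezing most of the variables and of
bounding an atom by the atom of a symmetric sum at zero.

\medskip

We write $L=\log n$ and assume that $n$ is large. The positive constants
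$c$ and $C$ depend only on $\mu$ and may change from one occurrence to the
next. The support of $\mu$ lies in $[-H,H]$, and $b\in\{1,2\}$ is the
greatest common divisor of its differences. We fix $\rho<1$ such that every
residue class modulo every prime $p\nmid b$ has measure at most $\rho$. The
height of a polynomial is the largest absolute value of a coefficient. A
\emph{cyclotomic product} is a product of cyclotomic polynomials and a power
of $x$. We let $\Psi_D$ be $x$ times the product of all cyclotomic
polynomials of degree at most $D$.

A \emph{point} is an ideal $\m=(p,g)$ of $\Z[x]$, where $p\nmid b$ is prime
and $g\in\F_p[x]$ is monic and irreducible. Its \emph{size} is
$|\m|=\deg g\cdot\log p$. Since $\sum_\m e^{-3|\m|}<\infty$,
\begin{equation}\label{eq:count}
\#\{\text{sets of points of total size at most }M\}
\le e^{3M}\prod_\m(1+e^{-3|\m|})\le Ce^{3M}.
\end{equation}
Put $\m^{[k]}=(p,g^k)$. We call $\m$ a \emph{multiple point} of $h\in\Z[x]$
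if $h\in\m^{[2]}$. We say that $\m$ is \emph{on} $G$ if $G\in\m$, and
\emph{off} $G$ otherwise. Similarly, a complex number is off $G$ if it is not
a root of $G$. Finally, let $\ind_p f$ be $n$ minus the number of distinct
roots of $f$ in $\overline{\F}_p$, and let
\[
W(f)=\sum_{p\nmid b,\ \ind_pf\ge2}\ind_pf\cdot\log p.
\]

\begin{lem}\label{lem:mink}
Outside an event of probability $\exp(-n/L^9)$, each of \textup{(a)} and
\textup{(b)} implies that $W(f)\ge n/L^2$.
\end{lem}

\begin{proof}
In both cases $f$ is separable. Let $d_K$ be the discriminant of the maximal
order of $K=\Q[x]/(f)$. Let $d^\sharp$ be the part of $|d_K|$ made of the
primes that divide it at least twice. By Minkowski's theorem, the absolute
discriminant of a field of degree $k$ is at least $(\pi/4)^k(k^k/k!)^2$. This
exceeds $1.5^k$ for $k\ge2$ and $2.1^k$ for $k\ge3$. The roots of $f$ are
bounded, so $f$ has at most $C$ irreducible factors of degree $1$ or $2$.
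Hence $|d_K|\ge2.1^{n-C}$.

In case (a), $d_K$ is a square and $d^\sharp=|d_K|$. In case (b), either
$d^\sharp=|d_K|$ or some prime divides $d_K$ exactly once. The inertia group
of such a prime is generated by a transposition, so the Galois group is
imprimitive. Then $K$ has a subfield $K'$ of degree $1<k<n$, and
$d_{K'}^{n/k}$ divides $d^\sharp$. In all cases
\begin{equation}\label{eq:mink}
d^\sharp\ge1.5^n,\qquad\text{and}\qquad d^\sharp\ge2.1^{n-C}
\text{ if $n$ is odd.}
\end{equation}

Let $e_i$ and $f_i$ be the ramification indices and residue degrees above
$p$. Then $\sum(e_i-1)f_i\le\ind_pf$, and the exponent of the different is at
most $e_i-1+e_iv_p(e_i)$. So $v_p(d_K)\le4L\ind_pf$, and the primes with
$\ind_pf\le1$ contribute a factor of at most $8$ to $d^\sharp$. This proves
the lemma if $b=1$. It also proves it if $b=2$ and $n$ is even, because then
$f$ is separable modulo $2$.

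There remains the case of $\pm1$ coefficients and odd $n$. By
\eqref{eq:mink} it is enough to show that $v_2(d_K)\le n+2n/L$ outside the
exceptional event. Write $\xi_j=1-2\epsilon_j$ and
$w=\frac12((x-1)f)'\in\Z[x]$. Given the $\epsilon_j$ with $j$ odd, the
reduction $\bar w\in\F_2[x]$ is a fixed polynomial plus
$(\sum\epsilon_{2i}x^i)^2$. So it vanishes with probability at most
$\rho^{n/2}$, and a given $P$ of degree $t\le n$ divides it with probability
at most $\rho^{t/2}$. Take $P$ to be the part of $\bar w$ made of irreducible
factors of $x^{n+1}-1$. For $t\ge n/L^8$ there are only $e^{o(t)}$ candidates
of degree $t$. Indeed, the factors of degree at most $\frac12\log_2n$ can be
chosen in $n^{C\sqrt n}$ ways, and the others form a multiset of at most
$Ct/L$ elements from a set of size $Cn/L$. So we may assume that
$\deg P\le n/L^8$.

Let $n'$ be the odd part of $n+1$, and let $\zeta$ run over the $n'$-th roots
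of unity in $\overline\Q_2$. Every root $\alpha$ of $f$ is congruent to one
$\zeta$, and at most $(n+1)/n'$ roots are congruent to each. Let $t_\zeta$ be
the multiplicity of $\bar\zeta$ in $\bar w$, and put
$V_\zeta=\sum_{\alpha\ne\zeta}v_2(\alpha-\zeta)$. This is the valuation of
$f(\zeta)$, or of $f'(\zeta)$ if $f(\zeta)=0$. Taking norms gives
$\sum V_\zeta\le3n'L$. Hence at most $4n/L^3$ roots are congruent to a $\zeta$
with $V_\zeta>L^4$. Since $\sum t_\zeta\le n/L^8$, all but $n/L^3$ of the
other roots satisfy either $\alpha=\zeta$ or
$t_\zeta v_2(\alpha-\zeta)\le1/L$. In the first case $\Q_2(\alpha)$ is
unramified. In the second $v_2(w(\alpha))\le1/L$, and the identity
$(\alpha-1)f'(\alpha)=2w(\alpha)$ shows that the different of $\Q_2(\alpha)$
has valuation at most $1+1/L$. For the at most $5n/L^3$ excluded roots this
valuation is at most $1+\log_2n$. Its sum over all roots is $v_2(d_K)$, and
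we are done.
\end{proof}

\begin{lem}\label{lem:size}
Let $1\le r\le n$.
\begin{enumerate}
\item If $g\in\Z[x]$ is separable, of degree $n$ and height at most $H$, and
$G$ is a cyclotomic product, then $\log|\Z[x]/(G,g,g')|\le3L\deg G$. In
particular this bounds the total size of the multiple points of $g$ on $G$.
\item If $A,B\in\Z[x]$ are non-zero, of degree at most $r$ and height at most
$n^2$, with primitive greatest common divisor $G$, then
$|\Res(A/G,B/G)|\le e^{CrL}$.
\item Let $h\in\Z[x]$ have degree at most $r$ and height at most $2H$, and be
non-zero modulo every $p\nmid b$. Then the multiple points of $h$ that are
off its repeated factors have total size at most $CrL$.
\end{enumerate}
\end{lem}

\begin{proof}
The order in (1) is submultiplicative in $G$, so assume that $G$ is
irreducible. One of $\Res(G,g)$ and $\Res(G,g')$ is then non-zero, and both
are at most $(Hn^2)^{\deg G}$ in absolute value.

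For (2), the polynomials $x^iA$ with $i<\deg(B/G)$ and $x^iB$ with
$i<\deg(A/G)$ span a sublattice of index $|\Res(A/G,B/G)|$ in a lattice of
multiples of $G$. The latter is integral, so its covolume is at least $1$.
Now apply Hadamard's inequality.

For (3) we may assume that $h$ is not constant. Take $A=h$ and $B=h'$. The
points in question contain $A/G$ and $B/G$, so the product of their norms
divides the resultant.
\end{proof}

A \emph{block} of length $\ell$ is a sum
$\sum_{j_0\le j<j_0+\ell}\xi_jx^j$. A \emph{local functional} is a non-zero
linear combination of the maps $h\mapsto h^{(k)}(a_i)$, where $k\in\{0,1,2\}$
and $a_1,a_2$ are distinct non-zero complex numbers. It \emph{involves} those
$a_i$ that appear with a non-zero coefficient. A random polynomial $u$ is
\emph{$\eta$-spread off $G$} if $\PP(\phi(u)=y)\le\eta$ for all $y\in\C$ and
all local functionals $\phi$ involving only numbers off $G$.

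The next lemma combines a dissociation argument as in \cite{TV} with
Konyagin's use of Dobrowolski's theorem \cite{Ko,BV}.

\begin{lem}\label{lem:anti}
Let $u$ be a block of length $\ell$ starting at $j_0$, and let
$1\le s\le\ell/L^6$.
\begin{enumerate}
\item Suppose that some local functionals of $u$ are all constant on an event
of probability at least $e^{-s}$. Then all the numbers they involve are roots
of one cyclotomic product of degree at most $sL^6$. In particular, $u$ is
$e^{-s}$-spread off $\Psi_{sL^6}$.
\item Let $I\subset\Z[x]$ be an ideal whose index is finite, prime to $b$,
and at least $\exp(sL^8)$. Assume that $I$ contains $g$ and $g'$ for some $g$
as in Lemma~\textup{\ref{lem:size}(1)}, and that either $j_0=0$ or $x$ is
invertible modulo $I$. Then $u$ lies in any given class modulo $I$ with
probability less than $e^{-s}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\phi$ be the tuple of functionals in (1), or reduction modulo $I$ in
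(2), and assume that $\phi(u)$ has an atom of mass at least $e^{-s}$. Let
$\beta$ be the difference of two distinct elements of the support of $\mu$.
Choose a maximal set $J$ of exponents in the block for which the
$\beta\phi(x^j)$, $j\in J$, have distinct subset sums. Writing $\mu$ as a
mixture of the uniform law on these two elements and another law, we see that
all atoms have mass at most $e^{-c|J|}$. So $|J|\le Cs$. By maximality, every
$\beta\phi(x^j)$ in the block is a $\{0,\pm1\}$-combination of those with
$j\in J$. The $\beta$ have greatest common divisor $b$, and multiplication by
$b$ is injective on the target of $\phi$. Hence $\phi$ takes at most
$e^{CsL}$ values on the $0,1$ polynomials supported in the block.

Let $q\in[L^4,2L^4]$ be prime. There are at least $2^{sL^2/3}$ polynomials in
$x^q$ with coefficients $0,1$ and degree in $x$ at most $sL^6-6$. By the
pigeonhole principle, two of them have a difference $h_q\ne0$ with
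\begin{equation}\label{eq:kill}
\phi(x^{j_0+i}h_q)=0,\qquad 0\le i\le5.
\end{equation}
We claim that the greatest common divisor $G$ of all the $h_q$ is a
cyclotomic product. Let $\alpha\ne0$ be a common root. If
$\Q(\alpha^q)\ne\Q(\alpha)$, then $\alpha$ is conjugate to $\zeta\alpha$ with
$\zeta$ of order $q$, and so $\Q(\alpha^{kq})\ne\Q(\alpha^k)$ whenever
$q\nmid k$. This can therefore happen for at most $\log_2n$ primes $q$. For
any other $q$ the Mahler measure satisfies
$M(\alpha)^q=M(\alpha^q)\le\|h_q\|_2\le\sqrt n$, so $\log M(\alpha)<L^{-3}$.
Dobrowolski's theorem \cite{D} says that
$\log M(\alpha)\ge c(\log L/L)^3$ unless $\alpha$ is a root of unity. This
proves the claim.

For a local functional $\phi$, the sequence $\phi(x^jh_q)$ has the form
$\sum_iP_i(j)a_i^j$ with $\deg P_i\le2$. By \eqref{eq:kill} both $P_i$ are
zero. If $\phi$ involves $a_i$, then one coefficient of $P_i$ is a non-zero
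multiple of $h_q(a_i)$. So $G(a_i)=0$, which gives (1).

In (2) we get $h_q\in I$ for all $q$. Let $A$ be one of them, and choose
integers $0\le c_q\le n$ such that $B=\sum c_qh_q$ is non-zero and
$\gcd(A,B)=G$. Since $A$ is monic up to sign, Lemma~\ref{lem:size} gives
\[
|\Z[x]/I|\le|\Z[x]/(G,g,g')|\cdot|\Res(A/G,B/G)|\le\exp(CsL^7),
\]
a contradiction.
\end{proof}

From here on $\ell=\lfloor n/L^{19}\rfloor$, and we write
\[
f=F+u_1+\dotsb+u_{16},
\]
where $u_1,\dotsc,u_{16}$ are the first sixteen consecutive blocks of length
$\ell$. A \emph{box} is an event $R=\{u_1\in U_1,\dotsc,u_{16}\in U_{16}\}$ of
positive probability. We write $\PP_R$ for probability conditioned on $R$.
The blocks are still independent under $\PP_R$. Fixing the classes of all
sixteen blocks modulo an ideal partitions $R$ into smaller boxes, which we
call \emph{cells}.

A \emph{witness} is an ideal of one of the following forms:
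\begin{itemize}
\item $\m^{[2]}$, with $\m$ of degree at least $2$;
\item $\m_1^{[2]}\cap\m_2^{[2]}$, with $\m_1\ne\m_2$ of degree $1$ and over
the same prime;
\item $\m^{[3]}$, with $\m$ of degree $1$.
\end{itemize}
So a witness has one or two points. Its size is the sum of their sizes, and
it is off $G$ if all its points are. The following lemma is our substitute
for Ekedahl's sieve. We prove it after the theorem.

\begin{lem}\label{lem:sieve}
Let $G$ be a cyclotomic product divisible by $x$.
\begin{enumerate}
\item Take four or more independent random polynomials of degree at most $n$,
each with finitely many values and $\eta$-spread off $G$. Their sum has a
repeated root off $G$ with probability at most $n^C\eta^c$.
\item Fix $F$. Let $R$ be a box with $\PP(R)\ge e^{-\ell/L}$, such that under
$\PP_R$ every $u_j$ is $\eta$-spread off $G$. Let $0<\tau\le1$. Consider the
event that, for some witness $\w$ off $G$, we have $f\in\w$ and the cell
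modulo $\w$ containing $(u_j)$ has $\PP_R$-measure at most $\tau$. This event
has $\PP_R$-measure at most $n^C(\tau+\eta)^c$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of the Theorem]
By Lemma~\ref{lem:mink} it suffices to bound the probability that $f$ is
separable and $W(f)\ge n/L^2$.

\step{Step 1: high multiplicities.}
Let $k_\m$ be the largest $k$ with $f\in\m^{[k+1]}$. Let $I$ be the
intersection of the $\m^{[k_\m]}$ over the points with $k_\m\ge L^{13}$. This
ideal contains $f$ and $f'$, so its index is at most $|\disc f|\le e^{CnL}$.
Its points therefore have total size at most $Cn/L^{12}$. By
\eqref{eq:count}, and since each exponent is at most $n$, there are at most
$\exp(Cn/L^{11})$ possible ideals $I$. If the index is at least
$\exp(n/2L^2)$, then Lemma~\ref{lem:anti}(2), applied to the block $f-x^n$,
gives $\PP(f\in I)\le\exp(-n/2L^{10})$. So, at a cost of $\exp(-cn/L^{10})$,
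we may assume that the index is smaller than that.

Now $W(f)$ is the sum of $k_\m|\m|$ over the multiple points above the primes
with $\ind_pf\ge2$. So these points have total size at least $n/2L^{15}$.
Above each such prime, pair up the points of degree $1$. If one is left over,
then either it is the only multiple point above that prime, and is a triple
root, or we may discard it and lose at most half of the total size there.
Thus $f$ lies in a family of witnesses with disjoint sets of points and total
size at least $n/4L^{15}$. For the rest of the proof we condition on $F$.

\step{Step 2: very large witnesses.}
Suppose that a separable $f$ lies in a witness of size at least $\ell/L^7$.
Put $s=\ell/L^{16}$. The points of the witness have size at least $sL^9/2$,
so by Lemma~\ref{lem:size}(1) they are off every irreducible factor of
$\Psi_{sL^6}$. By Lemma~\ref{lem:anti}, the blocks are $e^{-s}$-spread off
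$\Psi_{sL^6}$, and all cells modulo the witness have measure at most
$e^{-s}$. Lemma~\ref{lem:sieve}(2), with $R$ the whole space, shows that this
situation has probability at most $n^C\exp(-c\ell/L^{16})$.

Sort the remaining witnesses into at most $2L$ ranges of sizes
$[\lambda,2\lambda)$, with $\log2\le\lambda\le\ell/L^7$. Fix $\lambda$. Let
$S$ be the event that $f$ is separable and lies in a family of witnesses with
disjoint sets of points, sizes in $[\lambda,2\lambda)$, and total size at
least $2n/L^{17}$. The theorem will follow once we show that
\begin{equation}\label{eq:goal}
\PP(S)<\exp(-\ell/L^{20}).
\end{equation}
Assume that this is false.

\step{Step 3: choosing a box.}
Set
\[
\theta=L^{-12},\qquad D=\max(\lambda/L^2,L^{21}),\qquad s=D/L^8,
\]
so that $L^{13}\le s\le\ell/L^{17}$ and $\theta\lambda\le s/L^2$. A
\emph{mark} on a box consists of an index $j$, a local functional that is
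constant on $U_j$, and a number off $\Psi_D$ that the functional involves. A
\emph{marked box} is a box $R$ with $k\le\ell/D$ marks, no two of whose
numbers are roots of the same irreducible rational polynomial. Choose a
marked box that maximises
\begin{equation}\label{eq:weight}
\PP(S\cap R)\,\PP(R)^{\theta-1}e^{2\theta sk}.
\end{equation}
The maximum is at least $\PP(S)$, the value for the whole space with no
marks.

Let $\sigma=\max(1,-\log\PP(R))$. We claim that $kD\le16\sigma L^6$. This is
clear if $\sigma>\ell/L^6$. Otherwise Lemma~\ref{lem:anti}(1), applied to
each block, shows that the marked numbers are roots of unity of total degree
at most $16\sigma L^6$, and each has degree more than $D$. It follows that
$2sk\le\sigma/2$, so \eqref{eq:weight} is at most
$\PP(R)^\theta e^{\theta\sigma/2}$. Hence $\sigma\le2\ell/L^8$. In
particular, the marked numbers are indeed roots of unity, of total degree at
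most $32\ell/L^2$, and there is room for another mark.

Let $G$ be $\Psi_D$ times their minimal polynomials. Few of the witnesses in
the definition of $S$ have a point on $G$. Indeed, if $D=\lambda/L^2$, then
multiple points on $\Psi_D$ have size at most $3LD<\lambda/2$ and do not
occur. If $D=L^{21}$, then $\deg\Psi_D\le L^C$. So by
Lemma~\ref{lem:size}(1) these witnesses have total size at most $L\ell$, and
\begin{equation}\label{eq:off}
\text{on $S$, the witnesses of the family that are off $G$ have total size}
\ge n/L^{17}.
\end{equation}

Next we make the blocks spread. Suppose that some local functional involving
only numbers off $G$ is constant on a subset of $U_j$ of measure more than
$e^{-s}\PP(u_j\in U_j)$. Remove this subset, and repeat on what is left for as
long as possible. Replacing $U_j$ by one removed subset gives a box $R'$ that
carries $k+1$ marks. By maximality,
\[
\frac{\PP(S\cap R')}{\PP(S\cap R)}\le\PP_R(R')^{1-\theta}e^{-2\theta s}
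\le\PP_R(R')e^{-\theta s}.
\]
Let $R_0$ be the box that remains after doing this for all $j$. Since
$16e^{-\theta s}\le\frac12$, it retains at least half of $S\cap R$.
Maximality then gives $\PP_R(R_0)\ge\frac14$. Write $\PP_0=\PP_{R_0}$ and
$\nu=\PP(\,\cdot\mid S\cap R_0)$. Under $\PP_0$ every block is
$4e^{-s}$-spread off $G$, so Lemma~\ref{lem:sieve} applies to $R_0$. Using
maximality once more,
\begin{equation}\label{eq:star}
\nu(R')\le2\,\PP_0(R')^{1-\theta}\qquad\text{for every box }R'\subset R_0.
\end{equation}
From now on cells are taken in $R_0$ and measured by $\PP_0$. In the
remaining steps we cover $S\cap R_0$ by three events of $\nu$-measure $o(1)$,
which is absurd.

\step{Step 4: large cells.}
Let $X$ be the total size of the multiple points $\m$ of $f$ off $G$ for
which the cell modulo $\m^{[2]}$ containing $(u_j)$ has measure at least
$e^{-L^2}$. Let $\mathcal M$ be the set of points off $G$ that have some cell
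this large. Since $\theta L^2=o(1)$, \eqref{eq:star} gives
\[
\E_\nu X\le4\sum_{\m\in\mathcal M}|\m|\,\PP_0(f\in\m^{[2]}).
\]
Let $(u_j)$ and $(\tilde u_j)$ be independent samples from $\PP_0$. Put
$h_1=\sum_{j\le8}(u_j-\tilde u_j)$ and $h_2=\sum_{j>8}(u_j-\tilde u_j)$. By
Cauchy--Schwarz,
\[
\PP_0(f\in\m^{[2]})\le\PP(h_1\in\m^{[2]})+\PP(h_2\in\m^{[2]}),
\]
and for $\m\in\mathcal M$ both terms on the right are at least $e^{-2L^2}$.

Call $h_i$ exceptional if it has a repeated root off $G$ or vanishes modulo a
prime $p\nmid b$. By Lemma~\ref{lem:sieve}(1) this has probability at most
$n^Ce^{-cs}+Ce^{\sigma}\rho^\ell\le\frac12e^{-2L^2}$. So we lose at most a
factor of $2$ by ignoring exceptional $h_i$. For the others
Lemma~\ref{lem:size}(3) applies with $r=16\ell$. Hence $\E_\nu X\le C\ell L$,
and
\[
\nu(X\ge n/L^{17})\le C/L.
\]
A cell modulo a witness is contained in a cell modulo $\m^{[2]}$ for each of
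its points $\m$. So by \eqref{eq:off}, on the rest of $S\cap R_0$ the
polynomial $f$ lies in a witness off $G$, of size less than $2\lambda$, whose
cell has measure less than $e^{-L^2}$.

\step{Step 5: intermediate cells.}
Let $t$ be an integer with $L^2-1\le t\le s/L$. Consider the pairs formed by
a witness $\w$ off $G$ and a cell modulo $\w$ on which $f\in\w$, with measure
in $(e^{-t-1},e^{-t}]$. The event that $f$ has a repeated root off $G$ has
$\PP_0$-measure at most $n^Ce^{-cs}$, so it takes up at most half of each
such cell. Outside this event, $f$ lies in at most $n^3$ witnesses off $G$,
by Lemma~\ref{lem:size}(3). By Lemma~\ref{lem:sieve}(2), the measures of the
cells therefore add up to at most $n^Ce^{-ct}$. By \eqref{eq:star} their
union has $\nu$-measure at most $n^Ce^{\theta t-ct}$. The sum over $t$ is
$o(1)$.

\step{Step 6: small cells.}
A cell of measure at most $e^{-s/L}$ may consist mostly of polynomials with a
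repeated cyclotomic factor, and these lie in too many witnesses. So we refine
the cells first.

The cyclotomic polynomials on which a given point over $p$ lies have indices
$ap^i$ for a single $a$. Hence at most $4L$ cyclotomic polynomials $\Phi$ of
degree at most $n$ pass through the points of a given witness. Let $\zeta$ be
a root of such a $\Phi$. If $f$ is separable, then one of the integer-valued
linear forms
\[
h\mapsto\operatorname{Tr}(\zeta^ih(\zeta)),\qquad
h\mapsto\operatorname{Tr}(\zeta^ih'(\zeta)),\qquad 0\le i<\deg\Phi,
\]
is non-zero at $f$. These forms are bounded by $n^4$ on the blocks. A
\emph{certificate} is a choice, for each such $\Phi$, of one form and of its
values at $u_1,\dotsc,u_{16}$, for which its value at $f$ is non-zero. A
witness has at most $e^{CL^2}$ certificates.

Let $\mathcal F$ be the family of boxes obtained by choosing a witness $\w$
off $G$ of size less than $2\lambda$, a cell modulo $\w$ of measure at most
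$e^{-s/L}$ on which $f\in\w$, and a certificate. It covers what remains of
$S\cap R_0$. By \eqref{eq:count}, and since $\w$ has index at most
$e^{6\lambda}$, we have $|\mathcal F|\le\exp(C\lambda+CL^2)$.

Let $\mathcal D$ be the event that $f$ has a repeated root which is neither
$0$ nor a root of unity. Lemmas \ref{lem:anti}(1) and \ref{lem:sieve}(1) give
$\PP(\mathcal D)\le n^C\exp(-c\ell/L^6)$. Since $\lambda$ and $\sigma$ are at
most $\ell/L^7$, we get $|\mathcal F|\,\PP_0(\mathcal D)\le e^{-s}$. Outside
$\mathcal D$, a certificate guarantees that $\w$ is off all the repeated
factors of $f$. So by Lemma~\ref{lem:size}(3), a tuple outside $\mathcal D$
belongs to at most $e^{CL^2}$ boxes of $\mathcal F$. Now
Lemma~\ref{lem:sieve}(2) gives
\[
\sum_{R'\in\mathcal F}\PP_0(R')
\le e^{CL^2}(e^{-s/L}+4e^{-s})^c+e^{-s}\le e^{-cs/L}.
\]
Finally, by \eqref{eq:star} and H\"older's inequality,
\[
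\sum_{R'\in\mathcal F}\nu(R')\le2|\mathcal F|^\theta e^{-c(1-\theta)s/L}
\le\exp(Cs/L^2-cs/L)=o(1).
\]
This contradiction proves \eqref{eq:goal}, and with it the theorem.
\end{proof}

It remains to prove Lemma~\ref{lem:sieve}. We use two standard facts about
subvarieties of an affine space of dimension at most $6$. The degree of a
closed set is the sum of the degrees of its irreducible components.

The first fact concerns the dimension $h_X(D)$ of the space of restrictions
to $X$ of polynomials of degree at most $D$. If $X$ is irreducible over $\Q$
or over $\C$, of dimension $z$ and degree $\gamma$, then
\begin{equation}\label{eq:hilb}
cD^z\min(D,\gamma)\le h_X(D)\le C\gamma D^z\qquad(D\ge1).
\end{equation}
The upper bound is in \cite{Ch}. For the lower bound, project $X$ generically
onto a hypersurface of degree $\gamma$ in $\C^{z+1}$. This also shows that a
proper subvariety of degree $\gamma$ lies in a hypersurface of degree
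$\gamma$.

The second fact is the arithmetic B\'ezout inequality \cite[\S3.2]{BGS}. For
an integral closed subscheme $X$ of affine space over $\Z$, let $\delta(X)$
be the Faltings height of its projective closure plus the degree of its
generic fibre. Both terms are non-negative, and $\delta(X)\ge\log p$ if $X$
lies over a prime $p$. If an integer polynomial $P$ of degree at most $D$
does not vanish on $X$, then the irreducible components $X'$ of
$X\cap\{P=0\}$ satisfy
\begin{equation}\label{eq:bez}
\sum\delta(X')\le C(D+\log\|P\|_1)\,\delta(X).
\end{equation}

\begin{lem}\label{lem:bertini}
Let $0\le r\le2$ and $0\le z<d\le4$, and let $\Omega\subset\C^r$ be Zariski
open. Let $\pi_1,\dotsc,\pi_m\colon\C^r\to\C^d$, with $m>rd+z$, be
independent random polynomial maps of degree at most $n$, each with finitely
many values. Assume that $\PP(\pi_j(t)\in\Lambda)\le\eta$ for all $j$, all
$t\in\Omega$ and all affine hyperplanes $\Lambda$. Let $Z\subset\C^{r+d}$ be
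closed, of dimension at most $z$ and degree at most $T$. Then the graph of
$\sum\pi_j$ over $\Omega$ meets $Z$ with probability at most $(nT)^C\eta^c$.
\end{lem}

\begin{proof}
We use induction on $rd+z$. We may assume that $Z$ is irreducible and has a
point over some $t_0\in\Omega$. Let $\psi_1,\dotsc,\psi_N$ be independent
copies of $\pi_1$. Let $\Gamma$ be the graph of $\pi_2+\dotsb+\pi_m$ over
$\Omega$, and put
\[
Z_i=\{(t,y):(t,y+\psi_i(t))\in Z\}.
\]
The probability we want is $1/N$ times the expected number of $i$ for which
$\Gamma$ meets $Z_i$.

Each $Z_i$ has degree at most $n^CT$. Let $X$ be irreducible of dimension
$d-1+k$, with $k\ge2$. By \eqref{eq:hilb}, some polynomial of degree at most
$(nT)^CN^{1/k}$ vanishes on all the $Z_i$ but not on $X$. Start with
$X=\C^{r+d}$ and cut in this way, component by component, $r$ times. Since
$\frac13+\frac12=\frac56$, we get a closed set $Z'\supset\bigcup Z_i$ of
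dimension $d$ and degree at most $(nT)^CN^{5/6}$. It is independent of
$\Gamma$.

We now discard three events. The first is that $Z_i=Z_j$ for some $i\ne j$.
This implies that $\psi_i(t_0)-\psi_j(t_0)$ stabilises the fibre of $Z$ over
$t_0$. The stabiliser is a proper closed subgroup of $\C^d$, hence a proper
linear subspace. So the probability is at most $N^2\eta$.

The second is that $\Gamma$ meets some $Z_i\cap Z_j$ with $Z_i\ne Z_j$. Such
an intersection has dimension less than $z$, so by induction the probability
is at most $N^2(nT)^C\eta^c$.

The third is that $\Gamma\cap Z'$ is infinite, which requires $r\ge1$. Given
$Z'$, take a generic affine hyperplane $B\subset\C^r$. The part of $Z'$ over
$B$ has dimension less than $d$. Every infinite $\Gamma\cap Z'$ has a point
over $B$, and one $B$ serves for all the finitely many possible $\Gamma$. By
induction, applied over $B\cong\C^{r-1}$, the probability is at most
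$(nTN)^C\eta^c$.

Outside these events, B\'ezout's inequality shows that $\Gamma\cap Z'$ has at
most $(nT)^CN^{5/6}$ points, and each lies on at most one $Z_i$. So the
probability we want is at most $(nT)^C(N^{-1/6}+N^C\eta^c)$. Take $N$ to be a
small power of $1/\eta$.
\end{proof}

In characteristic $p$ a stabiliser need not be a linear subspace. The
following special case is all that we need there.

\begin{lem}\label{lem:charp}
Let $p\nmid b$, and let $u$ and $v$ be independent blocks of length $\ell$,
reduced modulo $p$. Let $Q(y,z)$ be a non-zero polynomial of degree at most
$D$ over the algebraic closure of $\F_p(x)$. Then
\[
\PP\big(Q(u+v,u'+v')=0\big)\le CD^Ce^{-c\ell}.
\]
\end{lem}

\begin{proof}
Write $\pi(h)=(h,h')$. We may assume that $Q$ defines an irreducible curve
$\Gamma$. Let $\tilde v$ be an independent copy of $v$. By Cauchy--Schwarz,
the square of our probability is at most the probability that $\pi(u)$ lies
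on both $\Gamma-\pi(v)$ and $\Gamma-\pi(\tilde v)$. Distinct translates share
at most $D^2$ points, so they contribute at most $D^2\rho^\ell$.

The translates are equal only if $v-\tilde v\in V$, where $V$ is the
$\F_p$-space of those $h$, supported on the exponents of $v$, for which
$\Gamma+\pi(h)=\Gamma$. This has probability at most $\rho^{\ell-\dim V}$,
since $\dim V$ suitable coefficients of an element of $V$ determine the
others. So it suffices to show that $\dim V\le(\ell+1)/2+\log_2D$.

Translate $\Gamma$ so that it contains the origin, and hence $\pi(V)$. We
have $\pi(xh)=A\pi(h)$, where $A(y,z)=(xy,xz+y)$. Suppose first that
$A\Gamma=\Gamma$. The only eigenvalue of $A$ on forms of degree $i$ is $x^i$,
so the equation of $\Gamma$ is homogeneous, hence linear, hence $y=0$. Then
$V=0$. Otherwise $\Gamma\cap A^{-1}\Gamma$ has at most $D^2$ points, and it
contains $\pi(h)$ whenever both $h$ and $xh$ lie in $V$. Such $h$ form a
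space of dimension at least $2\dim V-\ell-1$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sieve}]
Part (1) is Lemma~\ref{lem:bertini} for the maps $t\mapsto(u(t),u'(t))$, with
$\Omega=\{G\ne0\}$ and $Z=\C\times\{(0,0)\}$.

In part (2) all probabilities are with respect to $\PP_R$. A block takes at
most $e^{C\ell}$ values, so $\eta\ge e^{-C\ell}$. If a cell has measure at
most $\tau$, then the class of one of the blocks has measure at most
$\tau^{1/16}$. The argument does not depend on which block this is, so say it
is $u_1$. Let $\mathcal E_p$ be the event that $f$ has no repeated root off
$G$, and lies in a witness over $p$, off $G$, modulo which the class of $u_1$
has measure at most $\tau^{1/16}$. By part (1), it suffices to bound
$\sum_p\PP(\mathcal E_p)$.

We use the following remark twice. If each of the events $A_\iota$ has
probability at most $1/N$, and we take $N$ independent samples, then
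\begin{equation}\label{eq:sample}
\sum_\iota\PP(A_\iota)\le\frac2N\,
\E\,\#\{\iota:\text{some sample lies in }A_\iota\}.
\end{equation}
This holds because $1-(1-a)^N\ge Na/2$ for $a\le1/N$.

\step{One prime.}
Fix $p$ and $u_4,\dotsc,u_{16}$. Put $w=f-u_1$, and let $v_1,\dotsc,v_N$ be
independent copies of $u_1$. Let $D=\lceil2\sqrt N\rceil$. Counting
coefficients, we find a non-zero $Q\in\F_p[x,y,z]$, of degree at most $nD$ in
$x$ and at most $D$ in $(y,z)$, with $Q(x,-v_i,-v_i')=0$ for all $i$. Every
multiple point over $p$ of every $w+v_i$ is on $Q(x,w,w')$. This polynomial
has degree at most $2nD$. By Lemma~\ref{lem:charp} and our assumption on
$\PP(R)$, it is zero with probability at most $CN^Ce^{-c\ell}$.

Given $w$, call a point over $p$ popular if it is a multiple point of $w+u_1$
with probability more than $1/N$. By \eqref{eq:sample}, the probability that
$f$ has an unpopular multiple point over $p$ is at most
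$Cn(N^{-1/2}+N^Ce^{-c\ell})$. There are at most $nN$ popular points. They
form at most $(nN)^2$ witnesses, and each of these contributes at most
$\tau^{1/16}$ to the probability of $\mathcal E_p$. Taking $N$ to be a small
power of $1/(\tau+\eta)$ gives
\begin{equation}\label{eq:oneprime}
\PP(\mathcal E_p\mid u_5,\dotsc,u_{16})\le\beta:=n^C(\tau+\eta)^c,
\end{equation}
uniformly in $p$ and in the conditioning. We may assume that $\beta\le1$.

\step{All primes.}
Now put $w=F+u_5+\dotsb+u_{16}$. Let $v_1,\dotsc,v_N$ be independent copies
of $u_1+\dotsb+u_4$, for a new $N\le1/\beta$. We claim that, outside an event
of probability $(nN)^C\eta^c$, there are at most $n^CN^{7/8}$ primes over
which some $w+v_i$ lies in a witness off $G$.

This claim finishes the proof. By Lemma~\ref{lem:size}(3), no $f$ belongs to
more than $n^2$ of the $\mathcal E_p$. So \eqref{eq:sample} and
\eqref{eq:oneprime}, applied conditionally on $w$, give
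\[
\sum_p\PP(\mathcal E_p)\le n^CN^{-1/8}+(nN)^C\eta^c,
\]
and we take $N$ to be a small power of $1/\beta$.

To prove the claim, we treat the first two kinds of witnesses together, with
\begin{gather*}
(r,d)=(2,4),\qquad\pi_h(t)=(h(t_1),h'(t_1),h(t_2),h'(t_2)),\\
\omega=(t_1-t_2)G(t_1)G(t_2).
\end{gather*}
For the third kind we take $(r,d)=(1,3)$, $\pi_h(t)=(h(t),h'(t),h''(t))$ and
$\omega=G(t)$. In both cases $\Omega=\{\omega\ne0\}\subset\C^r$. If $h$ lies
in a witness over $p$ that is off $G$, then $\pi_h(t)=0$ for some
$t\in\overline\F_p^{\,r}$ with $\omega(t)\ne0$. Let $Y_i\subset\A^{r+d}_\Z$
be the graph of $-\pi_{v_i}$.

For $d=4$ we first check that, outside an event of probability
$(nN)^C\eta^c$,
\begin{equation}\label{eq:generic}
\text{every hypersurface of degree $\gamma$ over $\C$ contains at most
$C\gamma^4$ of the $Y_i$.}
\end{equation}
The polynomials in $y_1,\dotsc,y_4$ of degree at most $\gamma$ over $\C(t)$
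form a space of dimension $M=\binom{\gamma+4}4$, and we may assume that
$2M\le N$. A fixed non-zero element vanishes on $Y_i$ with probability at
most $\eta'=(nN)^C\eta^c$. To see this, specialise $t$ to a general element
of $\Omega$ and apply Lemma~\ref{lem:bertini} with $r=0$. Expose $2M$ given
graphs one at a time. If a non-zero element vanishes on all of them, then in
at least $M$ of the steps the space of elements vanishing so far is non-zero
and fails to shrink. This has probability at most $(4\eta')^M$. Summing over
the at most $N^{2M}$ choices of graphs, and over $\gamma$, gives
\eqref{eq:generic}.

Next we enclose the $Y_i$ in a subscheme of small degree and height. Let
$X\subset\A^{r+d}_\Z$ be an integral closed subscheme containing $N_X\ge1$ of
them, with generic fibre of dimension $r+k$ and degree $\gamma$. For a
polynomial of degree at most $D$, vanishing on these $Y_i$ amounts to at most
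$N_X(2nD)^r$ linear equations, with integer coefficients bounded by $n^{CD}$.
Suppose that
\begin{equation}\label{eq:cut}
D^k\min(D,\gamma)\ge Cn^2N_X.
\end{equation}
By \eqref{eq:hilb}, we can then find twice as many monomials as equations,
all of degree at most $D$ and linearly independent on $X$. Siegel's lemma
gives an integer combination $P$ of them that vanishes on these $Y_i$ but not
on $X$, and has $\log\|P\|_1\le CDL$. We replace $X$ by those components of
$X\cap\{P=0\}$ that contain some $Y_i$. By \eqref{eq:bez}, this multiplies
$\delta$ by at most $CDL$.

Start with $X=\A^{r+d}_\Z$, and cut every component in this way until $k=1$.
For $d=3$ we cut at $k=3,2$, and \eqref{eq:cut} holds with $D=n^CN^{1/3}$ and
$n^CN^{1/2}$. For $d=4$ we cut at $k=4,3,2$. In the last two rounds
$\gamma\ge cN_X^{1/4}$ by \eqref{eq:generic}, so \eqref{eq:cut} holds with
$D=n^CN^{1/4}$, $n^CN^{1/4}$ and $n^CN^{3/8}$. In both cases we end with a
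closed subscheme $Z\supset\bigcup Y_i$ that is independent of $w$. Its
generic fibre has dimension $r+1=d-1$, and its components have total $\delta$
at most $n^CN^{7/8}$.

The polynomial $w$ contains twelve independent blocks. So by
Lemma~\ref{lem:bertini}, outside an event of probability $(nN)^C\eta^c$, the
graph of $\pi_w$ over $\Omega$ misses $Z(\C)$. Intersect $Z$ over $\Z$ with
the $d$ hypersurfaces $y=\pi_w(t)$. By \eqref{eq:bez}, the components of the
intersection still have total $\delta$ at most $n^CN^{7/8}$. Those that
dominate $\operatorname{Spec}\Z$ are contained in $\{\omega=0\}$. Each of the
others lies over a single prime and has $\delta\ge\log2$, so together they
account for at most $n^CN^{7/8}$ primes.

Finally, suppose that $w+v_i$ lies in a witness over $p$ that is off $G$.
Then the graph of $\pi_w$ meets $Y_i\subset Z$ at an $\overline\F_p$-point
where $\omega\ne0$. This point can only lie on a component of the second
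type, so $p$ is one of these primes. This proves the claim, and the lemma.
\end{proof}

\end{document}
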